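# On the double descent plateau of Temporal Difference learning with linear function approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares with well-conditioned features, the test error blows up at one point, where the number of parameters $p$ equals the number of samples $n$. We show that for the fixed point of Temporal Difference (TD) learning this point can become an interval. We take $p$ proportional to $n$ and independent episodes of fixed length, whose features satisfy a Hanson-Wright inequality and may be arbitrarily correlated within an episode. We compute the exact risk, on- or off-policy and with or without regularization, whenever a deterministic equation has a bounded stable solution. For non-degenerate features and Gaussian reward noise, we prove that the risk diverges in probability unless the equation has an approximate stable solution. Under these assumptions, complete on-policy episodes can diverge only at $p=n$, whereas bootstrapping on features with a full-rank unpredictable component makes the unregularized risk diverge on an interval of ratios $p/n$. For independent transitions with a uniformly positive definite TD matrix we obtain the whole phase diagram. In a Gaussian example with discount $\gamma$, the interval is exactly $1-\gamma^2\le p/n\le 1/(1-\gamma^2)$.

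## 1 Introduction

Counting equations suggests that $p$ parameters can be estimated once there are somewhat more than $p$ observations. For least squares, random matrix theory makes this precise. It gives the exact risk at every ratio $p/n\neq1$, and it shows that any fixed ridge penalty removes the *double descent* peak at $p=n$ (Dobriban & Wager, 2018; Hastie et al., 2022; Cheng & Montanari, 2024).

Thomas (2022) asked for a similarly predictive theory in reinforcement learning. For expected updates with i.i.d. features and an asymptotically rank one transition matrix, that work found a peak in the Bellman error when the number of parameters approaches the number of states. Brellmann et al. (2024) treated sampled on-policy data with random features and a ridge penalty, assuming a positive definite empirical transition model, and also found a peak. Other works study interpolating TD solutions (Xiao et al., 2021; Che et al., 2024) or bound the off-policy error up to constants (Perdomo et al., 2023; Amortila et al., 2026). To our knowledge, the exact risk was unknown when the empirical TD matrix is not positive definite. This case arises when TD bootstraps on inputs on which it is not trained, and we find that the picture of a single peak then fails.

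Our contributions, for independent episodes with concentrated features and $p$ proportional to $n$, are the following. **1)** We compute the risk of the TD fixed point whenever a deterministic equation has a bounded stable solution. Adding non-degenerate features and Gaussian reward noise, **2)** we prove that an approximate stable solution is necessary for the risk to stay bounded. **3)** We show that complete on-policy episodes can diverge only at $p=n$, while a full-rank unpredictable component in the bootstrapped features produces a *plateau*: an interval of ratios $p/n$ on which the unregularized risk diverges. **4)** For independent transitions we locate the transition exactly, if the TD matrix is uniformly positive definite, or if it has a bounded inverse, $p\le n$ and there is no penalty. In the latter case the sample threshold is not $p$ but $\sum_k c_k^{-2}$, where the $c_k$ are the canonical correlations between the features and their temporal differences.

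## 2 Background

### 2.1 Value estimation

**Data:** We observe $N$ i.i.d. episodes $(Z_i,X_i,r_i)$ of $L$ transitions each, so that $n=NL$. The vector $r\in\mathbb R^L$ holds the rewards. Row $t$ of $Z\in\mathbb R^{L\times p}$ is the feature vector $\phi_t$ of the visited state-action pair. Row $t$ of $X$ is $\phi_t-\gamma\phi_t'$, where $\phi'_t$ is the next feature vector under the target policy, and is zero at a terminal state. Eligibility traces and importance weights may be absorbed into $Z$, provided the assumptions below hold. We write $\mathbf Z,\mathbf X,\mathbf r$ for the stacked data.

**The TD fixed point:** Batch TD with a fixed weight decay $\eta\ge0$ moves $\theta$ along $\frac1N\mathbf Z^\top(\mathbf r-\mathbf X\theta)-\eta\theta$. We study the least-squares TD solution (Bradtke & Barto, 1996)

$$\hat\theta=\begin{cases}(\mathbf Z^\top\mathbf X+N\eta)^{-1}\mathbf Z^\top\mathbf r&\text{if }\eta>0\text{ or }p\le n,\\ \mathbf Z^\top(\mathbf X\mathbf Z^\top)^{-1}\mathbf r&\text{if }\eta=0\text{ and }p>n.\end{cases}$$

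When the inverse exists, this is the only possible limit of the iteration started at zero. We make no claim about whether the iteration converges. Both cases solve

$$\mu\theta=\frac1N\sum_i Z_i^\top e_i,\qquad X_i\theta+\tau e_i=r_i,\tag{1}$$

with $(\mu,\tau)=(\eta,1)$ in the first case and $(1,0)$ in the second. We call this the *standard* choice. Replacing it by $(a\mu,\tau/a)$ with $a>0$ does not change $\hat\theta$.

**Risk:** For a deterministic bounded vector $\theta^\circ$ and a deterministic matrix $c\preceq Q\preceq C$, let $\mathcal R=\|\hat\theta-\theta^\circ\|_Q^2$. Set $\mathcal R=\infty$ if (1) is singular. If $Q$ is the second moment matrix of the test features and $\theta^\circ$ is the best linear fit to the value function, then $\mathcal R$ is the excess value error. Estimators of this kind can lack moments even in fixed dimension, so all limits are taken in probability.

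### 2.2 Random Matrix Theory

**Non-Hermitian spectra:** The eigenvalues of $\mathbf Z^\top\mathbf X/N$ can fill a region of the complex plane. For isotropic correlated Gaussian matrices this region is a shifted ellipse (Akemann et al., 2021), which may contain the origin. For an i.i.d. matrix plus a deterministic one, it is described by the Frobenius norm of a resolvent (Khoruzhenko, 1996; Bordenave & Capitaine, 2016). Our stability condition is a relative of that criterion.

**Methods:** The proof of Theorem 3.1 adapts the martingale interpolation between population and empirical resolvents that Cheng & Montanari (2024) used for ridge regression. Here positivity gives no a priori bound on the resolvent, so its size must be tracked along the interpolation. The proof of Theorem 3.2 uses Girko's Hermitization and the standard leave-one-out method (Bai & Silverstein, 2010).

### 2.3 Random episodes

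The law of an episode may depend on $N$, but constants $c,C>0$ do not. Each episode has a *type* $j\in\{1,\dots,J\}$, which can record discrete information such as the actions taken.

**Assumption 1** (Concentration). *$L$ and $J$ are fixed, each type has probability at least $c_0$, and $c_0\le p/N\le C_0$. Given the type, $\xi=\mathrm{vec}(Z,X)$ satisfies, for all matrices $M$ and all $q\ge1$,*

$$\mathbb E\,\xi\xi^\top\preceq C_0,\qquad\|\xi^\top M\xi-\mathbb E\,\xi^\top M\xi\|_{L^q}\le C_0q\|M\|_F,\qquad\|r\|_{L^q}\le C_0q.$$

The conditions on $\xi$ hold for bounded linear images of independent centered sub-Gaussian variables (Rudelson & Vershynin, 2013). They also hold for $O(1)$-Lipschitz images of a standard Gaussian vector, if the mean has bounded norm (Adamczak, 2015). This allows nonlinear dynamics and frozen deep networks. The value function need not be realizable.

**Assumption 2** (Non-degeneracy). *Given the type, the second moment matrices of $\mathrm{vec}\,Z$ and of $\mathrm{vec}\,X$ are each at least $c_0$.*

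**Assumption 3** (Reward noise). *$r=r^\circ+\sigma g$, where $\sigma>0$ is fixed and $g\sim\mathcal N(0,I_L)$ is independent of $(j,Z,X,r^\circ)$.*

## 3 Risk of TD: from a fixed point equation to a phase transition

### 3.1 From ridge regression to TD

In ridge regression, one scalar describes how much each sample shrinks its own residual. For TD we need one $L\times L$ matrix per type. Let $\mathbb A$ be the set of $J$-tuples of such matrices, with componentwise operations. For $U,U'\in\{Z,X\}$, $T\in\mathbb A$ and $M\in\mathbb R^{p\times p}$, define

$$\mathcal A_{UU'}(T)=\mathbb E[U^\top T_jU'],\qquad\mathcal C_{UU'}(M)_j=\tfrac1N\mathbb E[UMU'^\top\mid j].$$

The deterministic counterpart of (1) is

$$\boxed{G=\big(\mu+\mathcal A_{ZX}(T)\big)^{-1},\qquad T=\big(\tau+\mathcal C_{XZ}(G)\big)^{-1}}\tag{2}$$

For any real pair $(G,T)$ and symmetric $S\in\mathbb A$, set

$$\Omega(S)=G\,\mathcal A_{ZZ}(TST^\top)\,G^\top,\qquad\mathcal L(S)=\mathcal C_{XX}(\Omega(S)).$$

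Informally, TD errors with covariance $S$ create parameter noise with covariance $\Omega(S)/N$. This noise in turn creates TD errors with covariance $\mathcal L(S)$. The gain of the loop is the spectral radius of $\mathcal L$, which we denote by $\chi$.

**Definition 1** (Stable solution). *A sequence of solutions of (2) is stable if $\mu,\tau,\|G\|,\|T\|\le C$ and $\chi\le1-c$. Any rescaling of the standard $(\mu,\tau)$ is allowed.*

### 3.2 The stable phase

**Theorem 3.1** (Exact risk). *Suppose that Assumption 1 holds and that (2) has a stable solution. Let*

$$\theta^*=G\,\mathbb E[Z^\top T_jr],\qquad V_j=\mathbb E[(r-X\theta^*)(r-X\theta^*)^\top\mid j].$$

*Then (1) is nonsingular with probability tending to one, and*

$$\boxed{\mathcal R=\|\theta^*-\theta^\circ\|_Q^2+\tfrac1N\operatorname{tr}\Big[Q\,\Omega\big((I-\mathcal L)^{-1}V\big)\Big]+o_P(1)}\tag{3}$$

No positivity of the empirical or population TD matrix is needed.

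### 3.3 The divergent phase

Define the *degrees of freedom* $\mathrm{df}=\operatorname{tr}(G\mathcal A_{ZX}(T))$. Let $X_\perp$ be the residual of the linear regression of the entries of $X$ on those of $Z$, given the type.

**Lemma 3.1.** *Under Assumptions 1 and 2, if $\mathbb E X_\perp^\top X_\perp\succeq\delta\ge0$, then every pair $(G,T)$ satisfies*

$$\mathrm{df}^2\le\chi\,np\,\Big(1-\frac{\delta}{C_0L}\Big).$$

An unregularized solution has $\mathrm{df}=\min(n,p)$, so $\delta>0$ forces $\chi>1$ near $p=n$. The next theorem shows that the estimator itself then fails.

**Theorem 3.2** (Stability is necessary). *Suppose that Assumptions 1–3 hold and that $\mathcal R$ does not tend to infinity in probability. Take the standard $(\mu,\tau)$. Then, along a subsequence, there are pairs $(G,T)$ with $\|G\|_F^2\le CN$, $\|T\|\le C$, $\chi\le1-c$ and*

$$\|(\mu+\mathcal A_{ZX}(T))G-I\|_F=o(\sqrt N),\qquad\|T(\tau+\mathcal C_{XZ}(G))-I\|=o(1).$$

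In full generality the two theorems are not exact converses, since Theorem 3.1 asks for an exact solution and an operator norm bound. Theorem 4.1 closes this gap for the two classes of independent transitions that it covers.

## 4 Peak or plateau

### 4.1 The ordinary behavior of complete episodes

In an on-policy episode that runs until termination, each bootstrapped feature vector is also a row of $Z$. Then $X=BZ$, where $B$ is the identity minus $\gamma$ times a shift, and $B+B^\top\succeq2(1-\gamma)$.

**Proposition 4.1** (Peak). *Under Assumptions 1 and 2, let $X=B_jZ$ with $\|B_j\|\le C$ and $B_j+B_j^\top\succeq c$. If $\eta>0$, or if $p/n$ is bounded away from $1$, then (2) has a stable solution. Hence the risk is bounded in probability and given by (3).*

This gives the exact on-policy double descent curve for arbitrary correlations in time.

### 4.2 The singular behavior of bootstrapping outside the data

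**Proposition 4.2** (Plateau). *Under Assumptions 1–3, let $\eta=0$ and $\mathbb EX_\perp^\top X_\perp\succeq\delta\ge0$. Then $\mathcal R\to\infty$ in probability whenever*

$$\min(p/n,\,n/p)\ge1-\delta/(C_0L)-o(1).$$

The interval has positive width as soon as one bootstrapped feature vector per episode has conditional covariance at least $c$, given $Z$ and the type, and $\gamma>0$. This can happen when a stochastic trajectory is truncated, or when the target policy queries an action that was not taken. With $\delta=0$ we recover the peak at $p=n$.

### 4.3 The phase diagram for independent transitions

Let $L=J=1$, and write $z=\phi$ and $x=\phi-\gamma\phi'$. Set $\Sigma=\mathbb Ezz^\top$, $\Sigma_X=\mathbb Exx^\top$ and $A=\mathbb Ezx^\top$. For an *effective penalty* $s$, define

$$G_s=(A+s)^{-1},\qquad\mathrm{df}(s)=\operatorname{tr}(AG_s),\qquad n^*(s)=\operatorname{tr}(\Sigma_XG_s\Sigma G_s^\top),$$

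together with $\theta_s=G_s\mathbb E[zr]$ and $\sigma_s^2=\mathbb E(r-x^\top\theta_s)^2$.

**Theorem 4.1** (Sharp threshold). *Under Assumptions 1–3, consider either of two settings.*

*(a) $A+A^\top\succeq c$, with any $\eta\ge0$ and any $p/n$. Let $s$ minimize $n^*(s)$ among the solutions $s\ge0$ of $s(1-\mathrm{df}(s)/n)=\eta$.*

*(b) $\|A^{-1}\|\le C$, $\eta=0$ and $p\le n$. Let $s=0$.*

*If $\liminf n^*(s)/n\ge1$, then $\mathcal R\to\infty$ in probability. If $\limsup n^*(s)/n<1$, then*

$$\boxed{\mathcal R=\|\theta_s-\theta^\circ\|_Q^2+\frac{\sigma_s^2\operatorname{tr}(QG_s\Sigma G_s^\top)}{n-n^*(s)}+o_P(1)}\tag{4}$$

Setting (b) allows any off-policy distribution for which $A$ has a bounded inverse. There, (4) is the classical sandwich variance with $n$ replaced by $n-n^*(0)$, and

$$n^*(0)=\|\Sigma_X^{1/2}A^{-1}\Sigma^{1/2}\|_F^2=\sum_{k=1}^pc_k^{-2}\ \ge\ p,$$

where the $c_k$ are the uncentered canonical correlations between $z$ and $x$. Equality holds only if $x$ is a linear function of $z$, as in least squares.

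**Stationary sampling:** If $\mathbb E\phi'\phi'^\top\preceq\Sigma$, then $A+A^\top\succeq2(1-\gamma)\Sigma$, so setting (a) applies. Moreover,

$$\Sigma_X\preceq A+A^\top-(1-\gamma^2)\Sigma\preceq A^\top\Sigma^{-1}A/(1-\gamma^2),$$

and so $n^*(0)\le p/(1-\gamma^2)$. The next example attains this bound.

## 5 A solvable example

Let $\phi\sim\mathcal N(0,I_p)$ and $\phi'=a\phi+\sqrt{1-a^2}\,w$, with $w$ an independent standard Gaussian vector. Let $r=x^\top\theta^\circ+\sigma g$, so that the value function is $\phi^\top\theta^\circ$. Take $Q=I$ and $p/n\to\rho$.

Here $A=\alpha I$ and $\Sigma_X=vI$, with $\alpha=1-\gamma a$ and $v=\alpha^2+\gamma^2(1-a^2)$. All canonical correlations equal $\varrho=\alpha/\sqrt v$. For $\eta=0$, the effective penalty is $s=\alpha(\rho-1)_+$, and Theorem 4.1 gives, up to $o_P(1)$ in the finite cases,

$$\mathcal R\simeq\begin{cases}\dfrac{\sigma^2\rho}{\alpha^2-v\rho}&\rho<\varrho^2,\\[2mm] \infty&\varrho^2\le\rho\le\varrho^{-2},\\[1mm] \dfrac{\sigma^2+\alpha^2\|\theta^\circ\|^2(\rho-1)^2/\rho}{\alpha^2\rho-v}&\rho>\varrho^{-2}.\end{cases}$$

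**Width of the plateau:** At $\gamma=0$ this is the least squares curve of Hastie et al. (2022). At $a=\gamma$ we have $\varrho^2=1-\gamma^2$. For $\gamma=0.99$, the risk therefore diverges for every $\rho\in[0.02,50]$, although the problem is realizable and the sampling is stationary.

**Small penalties do not help:** For $\rho$ in the plateau, $n^*(s)\ge n$ means $\alpha+s\le\sqrt{\rho v}$. The risk thus diverges exactly when

$$\eta\le\alpha\,(\sqrt\rho/\varrho-1)(1-\varrho\sqrt\rho).$$

This agrees with the left end of the ellipse found by Akemann et al. (2021) for the complex Gaussian model.

## 6 Conclusion

For independent episodes with concentrated features, we have related the risk of the TD fixed point to the gain of a noise feedback loop. Under our assumptions, complete on-policy episodes keep this gain below one away from $p=n$. Bootstrapping outside the data can push it above one over a wide range of model sizes.

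Open directions include (i) the growth rate of the risk on the plateau, (ii) an exact converse for general episodes, (iii) a single long trajectory and (iv) control.

# A Appendix: Proofs

## A.1 Notation and basic estimates

We write $\|\cdot\|_1$ for the nuclear norm. Let $\langle M\rangle=\operatorname{tr}M/N$ for $p\times p$ matrices, and $\langle S\rangle=\mathbb E\operatorname{tr}S_j$ for $S\in\mathbb A$. For symmetric arguments, $\langle S\,\mathcal C_{UU}(M)\rangle=\langle\mathcal A_{UU}(S)M\rangle$. Also $\mathrm{df}/N=\langle T\,\mathcal C_{XZ}(G)\rangle$.

Assumption 1 gives $\|\mathcal A_{UU'}(T)\|\le C\|T\|$ and $\|\mathcal C_{UU'}(M)\|\le C\|M\|_1/N$. For each fixed $q$, it also gives

$$\big\|\tfrac1NUMU'^\top-\mathcal C_{UU'}(M)_j\big\|_{L^q}\le\tfrac CN\|M\|_F,\qquad\big\|\,\|MU^\top\|_F\big\|_{L^q}\le C\|M\|_F.\tag{5}$$

With Assumption 2, positive semidefinite $S$ and $M$ satisfy

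$$c_0\langle S\rangle\preceq\mathcal A_{UU}(S)\preceq C_0\langle S\rangle,\qquad c_0\langle M\rangle\preceq\mathcal C_{UU}(M)\preceq C_0\langle M\rangle.\tag{6}$$

We use two facts about a linear map that preserves the positive semidefinite cone (Berman & Plemmons, 1994, Chapter 1). Its spectral radius is an eigenvalue with an eigenvector in the cone. If it maps some $S\succ0$ below $\lambda S$, its spectral radius is at most $\lambda$.

## A.2 Exact risk: proof of Theorem 3.1

**Step 1: interpolation.** Put $\bar A=\mathcal A_{ZX}(T)$ and $\bar b=\mathbb E[Z^\top T_jr]$. For $0\le k\le N$ and $f\in\mathbb R^p$, consider the system

$$\mu\theta+(1-\tfrac kN)(\bar A\theta-\bar b)=\frac1N\sum_{i\le k}Z_i^\top e_i+f,\qquad X_i\theta+\tau e_i=r_i\quad(i\le k).$$

When it is nonsingular, write its solution as $\theta=\theta_k+G_kf$. Then $(G_0,\theta_0)=(G,\theta^*)$ and $\theta_N=\hat\theta$.

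Let $(j,Z,X,r)$ be episode $k+1$. System $k+1$ is system $k$ with $f$ replaced by $f+(\bar A\theta-\bar b+Z^\top e)/N$, together with $X\theta+\tau e=r$. Define

$$R_1=(I-\bar AG_k/N)^{-1},\qquad R_2=(I-G_k\bar A/N)^{-1},\qquad G'=G_kR_1=R_2G_k,$$

$$\theta'=\theta_k+G'(\bar A\theta_k-\bar b)/N,\qquad\hat T=(\tau+XG'Z^\top/N)^{-1}.$$

If these inverses exist, elimination gives $\theta=\theta'+G'(f+Z^\top e/N)$ and $e=\hat T(r-X\theta'-XG'f)$. So system $k+1$ is nonsingular, and the increments are

$$\Delta G=\tfrac1NG_kDG_k,\qquad D=\bar AR_2-R_1Z^\top\hat TXR_2,$$

$$\Delta\theta=\tfrac1NG_kd,\qquad d=R_1\big[\bar A\theta_k-\bar b+Z^\top\hat T(r-X\theta')\big].$$

**Step 2: stopping.** Let $\kappa_k=\mathcal C_{XZ}(G_k)$. For a constant $K$ chosen in Step 5, let $\nu$ be the first $k$ at which one of the bounds

$$\|G_k\|_F^2\le KN,\qquad\|\theta_k\|^2\le K,\qquad\|G_k^\top G_k\|_F^2\le N^{1.2},\qquad\|\kappa_k-\kappa_0\|\le N^{-0.4}\tag{7}$$

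fails. All one-step estimates below are for $k<\nu$ and conditional on the first $k$ episodes. Their constants may depend on $K$.

We have $\|G_k\|\le N^{0.3}$. Hence $R_1-I$, $R_2-I$ and $\theta'-\theta_k$ are $O(N^{-0.7})$. Also $\mathcal C_{XZ}(G')=\kappa_k+O(1/N)$, since $\|G'-G_k\|_1\le C\|G_k\|_F^2/N$.

By (5) with large $q$, the matrix $XG'Z^\top/N$ is within $N^{-0.4}$ of $\mathcal C_{XZ}(G')_j$, except with probability $O(N^{-2})$. On the exceptional event, replace $\hat T$ by $T_j$. This changes the stopped process with probability $O(1/N)$. Since $T=(\tau+\kappa_0)^{-1}$ is bounded, we now have

$$\|\hat T-T_j\|\le CN^{-0.4},\qquad\|\hat T-T_j\|_{L^2}\le C\epsilon_k,\qquad\epsilon_k:=\|\kappa_k-\kappa_0\|+N^{-1/2}.$$

Recall that $\mathbb E[Z^\top T_jX]=\bar A$ and $\mathbb E[Z^\top T_jr]=\bar b$. Testing against unit vectors and applying Hölder's inequality yields

$$\|\mathbb ED\|+\|\mathbb Ed\|\le C\epsilon_k\le CN^{-0.4}.\tag{8}$$

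For $M,M'$ determined by the past, (5) yields

$$\|\operatorname{tr}MD\|_{L^2}\le C\|M\|_1,\quad\big\|\,\|MDM'\|_F\big\|_{L^4}\le C\|M\|_F\|M'\|_F,\quad\|Md\|_{L^4}\le C\|M\|_F.\tag{9}$$

**Step 3: the last two bounds in (7).** Each entry of $\Delta\kappa$ equals $\operatorname{tr}(G_kWG_kD)/N^2$ for a bounded deterministic $W$. Its mean is $O(\epsilon_k/N)$ and its $L^2$ norm is $O(1/N)$. Doob's and Gronwall's inequalities give

$$\max_{k\le\nu\wedge N}\|\kappa_k-\kappa_0\|=O_P(N^{-1/2}).$$

Next let $u_k=\|G_k^\top G_k\|_F^2$. Expanding the square,

$$u_{k+1}\le u_k+4\operatorname{tr}(G_k^\top G_kG_k^\top\Delta G)+C\big(\|G_k^\top\Delta G\|_F^2+\|\Delta G\,G_k^\top\|_F^2+\|\Delta G\|_F^4\big).$$

By (8), the linear term has mean at most $C\epsilon_k\|G_k\|u_k/N\le Cu_k/N$. By (9), the remaining terms have mean at most $Cu_k/N+C$. Thus $\mathbb Eu_{\nu\wedge N}\le CN$. The probability that either of the last two bounds in (7) fails at $\nu\wedge N$ therefore tends to zero.

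**Step 4: second-order quantities.** Let $E_1,\dots,E_m$ be a basis of the symmetric elements of $\mathbb A$, orthonormal for $\langle SS'\rangle$. Put

$$Q_\alpha=\mathcal A_{XX}(E_\alpha),\qquad W_\alpha=\mathcal A_{ZZ}(TE_\alpha T^\top),\qquad F_k(P,W)=\langle PG_kWG_k^\top\rangle,$$

where $P\in\{I,Q,Q_1,\dots,Q_m\}$ and $W\in\{I,W_1,\dots,W_m\}$. Then

$$\Delta F=2\langle P\,\Delta G\,WG_k^\top\rangle+\langle P\,\Delta G\,W\Delta G^\top\rangle.$$

Since $\|G_kWG_k^\top PG_k\|_1\le CN^{1.3}$, the first term has mean $O(N^{-1.1})$ and $L^2$ norm $O(N^{-0.7})$. The second has $L^2$ norm $O(1/N)$.

To compute the mean of the second term, note that $\|G_k(D+Z^\top T_jX)G_k\|_F=O(N^{0.8})$ in $L^4$. Up to $o(1/N)$, this mean is thus

$$\frac1N\,\mathbb E\operatorname{tr}\Big[\frac{ZG_k^\top PG_kZ^\top}N\;T_j\;\frac{XG_kWG_k^\top X^\top}N\;T_j^\top\Big].$$

By (5), each fraction is within $O(N^{-0.2})$ in $L^2$ of its bounded mean given $j$. As $\mathcal C_{XX}(G_kWG_k^\top)=\sum_\alpha F_k(Q_\alpha,W)E_\alpha$, we obtain

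$$\mathbb E\,\Delta F(P,W)=\frac1N\sum_\alpha F_k(P,W_\alpha)F_k(Q_\alpha,W)+o(1/N).\tag{10}$$

Now let $q(\theta)$ be one of the quadratic polynomials

$$\|\theta\|^2,\qquad\|\theta-\theta^\circ\|_Q^2,\qquad v_\alpha(\theta)=\mathbb E[(r-X\theta)^\top E_{\alpha,j}(r-X\theta)].$$

Its quadratic part $P$ is $I$, $Q$ or $Q_\alpha$, and $\Delta q=\nabla q(\theta_k)^\top\Delta\theta+\Delta\theta^\top P\Delta\theta$. The gradient is bounded, so the first term again has mean $O(N^{-1.1})$ and $L^2$ norm $O(N^{-0.7})$. The second has $L^2$ norm $O(1/N)$.

In $L^4$, we have $G_kd=G_kZ^\top T_j(r-X\theta_k)+O(N^{0.3})$. Concentration of $ZG_k^\top PG_kZ^\top/N$ and the Cauchy-Schwarz inequality then give

$$\mathbb E\,\Delta q=\frac1N\sum_\alpha F_k(P,W_\alpha)\,v_\alpha(\theta_k)+o(1/N).\tag{11}$$

**Step 5: solving the flow.** Equations (10) and (11) discretize a closed differential system of bounded dimension, in the time $t=k/N$. The matrix $\Lambda=(F_0(Q_\alpha,W_\beta))_{\alpha\beta}$ represents $\mathcal L$. Define the row vector $\ell_P=(F_0(P,W_\alpha))_\alpha$ and the column vectors $m_W=(F_0(Q_\alpha,W))_\alpha$ and $v^*=(v_\alpha(\theta^*))_\alpha$. Differentiating shows that the solution is

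$$F(t)=F_0(P,W)+t\,\ell_P(I-t\Lambda)^{-1}m_W,\qquad q(t)=q(\theta^*)+t\,\ell_P(I-t\Lambda)^{-1}v^*.$$

The matrix $\Lambda$ has bounded size, bounded norm and spectral radius at most $1-c$. These curves are therefore bounded on $[0,1]$, by a constant that depends on neither $N$ nor $K$. Choose $K$ to exceed that constant by one.

The martingale parts of the stopped processes have variance $O(N^{-0.4})$, and the vector field is Lipschitz on bounded sets. By Doob's and Gronwall's inequalities, the processes stay within $o_P(1)$ of the curves up to time $\nu\wedge N$. So the first two bounds in (7) also hold at $\nu\wedge N$ with probability tending to one, and $\mathbb P(\nu\le N)\to0$.

Finally, $v^*$ is the coordinate vector of $V$. Taking $q=\|\theta-\theta^\circ\|_Q^2$ and $t=1$ gives (3). $\square$

## A.3 Degrees of freedom: proof of Lemma 3.1

The claim is trivial if $G=0$ or $T=0$. Otherwise (6) gives $\mathcal L(I)\succ0$, so $\chi>0$. Take a nonzero $S\succeq0$ with $\mathcal L(S)=\chi S$. Put $W=\mathcal A_{ZZ}(TST^\top)$ and $\Omega=GWG^\top$. By (6),

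$$0\prec S\preceq C_0\langle\Omega\rangle/\chi,\qquad W\succ0.$$

Given the type, the entries of $X_\perp$ are orthogonal to those of $Z$ and of $X-X_\perp$. Hence

$$\mathrm{df}=\mathbb E\operatorname{tr}(Y_1Y_2^\top),\qquad Y_1=S_j^{-1/2}(X-X_\perp)GW^{1/2},\qquad Y_2=S_j^{1/2}T_j^\top ZW^{-1/2}.$$

We have $\mathbb E\|Y_2\|_F^2=p$ and

$$\mathbb E\|Y_1\|_F^2=N\langle S^{-1}\mathcal L(S)\rangle-\mathbb E\operatorname{tr}(S_j^{-1}X_\perp\Omega X_\perp^\top)\le\chi n-\chi N\delta/C_0.$$

The Cauchy-Schwarz inequality concludes. $\square$

## A.4 Necessity: proof of Theorem 3.2

**Step 1: bounded risk controls an inverse.** Pass to a subsequence on which $(\mu,\tau)$ is constant and $\mathbb P(\mathcal R\le C)\ge c$. System (1) is nonsingular exactly when

$$H=\begin{pmatrix}\mu&\mathbf Z^\top/\sqrt N\\ \mathbf X/\sqrt N&-\tau\end{pmatrix}$$

is. Denote the blocks of $H^{-1}$ by $H^{ab}$, so that $\hat\theta=H^{12}\mathbf r/\sqrt N$.

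For a standard Gaussian vector $g$ and any fixed $m$ and $F$,

$$\mathbb Ee^{-\|m+Fg\|^2/2}\le\det(I+FF^\top)^{-1/2}\le(1+\|F\|_F^2)^{-1/2}.$$

Apply this to the reward noise, conditionally on everything else. It follows that, with probability bounded below, $H$ is invertible and $\|H^{12}\|_F^2\le CN$.

Bernstein's inequality and a net argument give $\|\mathbf X\|\le C\sqrt N$ with probability tending to one. Moreover,

$$\mu H^{11}=I-H^{12}\mathbf X/\sqrt N,\qquad\tau H^{22}=\mathbf XH^{12}/\sqrt N-I,\qquad\tau H^{21}=\mathbf XH^{11}/\sqrt N.$$

So there is an event $\mathcal E$, of probability bounded below, on which the following have squared Frobenius norm at most $CN$:

- the first block row of $H^{-1}$, if $\mu>0$;
- its second block column, if $\tau>0$;
- the whole of $H^{-1}$, if both are positive.

**Step 2: Hermitization.** For $\varepsilon>0$, let $Y_i=\operatorname{diag}(Z_i,X_i)/\sqrt N$, and stack these matrices into $\mathbf Y$. Set

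$$\mathcal M=\begin{pmatrix}-\mathrm i\varepsilon&\mu\\ \mu&-\mathrm i\varepsilon\end{pmatrix}\otimes I_p,\quad\mathcal N=\begin{pmatrix}\mathrm i\varepsilon&\tau\\ \tau&\mathrm i\varepsilon\end{pmatrix}\otimes I_L,\quad\mathcal H=\begin{pmatrix}\mathcal M&\mathbf Y^\top\\ \mathbf Y&-I_N\otimes\mathcal N\end{pmatrix}.$$

After a permutation of coordinates, $\mathcal H=\left(\begin{smallmatrix}0&H\\H^\top&0\end{smallmatrix}\right)-\mathrm i\varepsilon$. In those coordinates its inverse has real off-diagonal blocks, and diagonal blocks $\mathrm i\varepsilon(HH^\top+\varepsilon^2)^{-1}$ and $\mathrm i\varepsilon(H^\top H+\varepsilon^2)^{-1}$.

In the original coordinates, let $\mathcal G$ be the leading $2p\times2p$ block of $\mathcal H^{-1}$, and let $\mathcal G_i$ be the same block with episode $i$ removed. Both have norm at most $1/\varepsilon$ and positive semidefinite imaginary part. So $\mathcal T_i=(\mathcal N+Y_i\mathcal G_iY_i^\top)^{-1}$ also has norm at most $1/\varepsilon$. By Schur complements, the diagonal block of $\mathcal H^{-1}$ for episode $i$ is $-\mathcal T_i$, and

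$$\mathcal G=\mathcal G_i-\mathcal G_iY_i^\top\mathcal T_iY_i\mathcal G_i,\qquad I=\mathcal G\mathcal M+\sum_i\mathcal G_iY_i^\top\mathcal T_iY_i.\tag{12}$$

Define real matrices $G,T$ and $P,P',S,S'\succeq0$ by

$$\bar{\mathcal G}=\mathbb E\mathcal G_1=\begin{pmatrix}\mathrm iP'&G^\top\\G&\mathrm iP\end{pmatrix},\qquad\bar{\mathcal T}_j=\big(\mathcal N+\mathbb E[Y\bar{\mathcal G}Y^\top\mid j]\big)^{-1}=\begin{pmatrix}-\mathrm iS_j&T_j\\T_j^\top&-\mathrm iS'_j\end{pmatrix}.$$

Fix $\varepsilon$. Resampling one episode changes $\mathcal G$ or $\mathcal G_i$ by a matrix of rank at most $4L$ and norm at most $2/\varepsilon$. By the Efron-Stein inequality, their normalized traces against bounded deterministic matrices have variance $O(1/N)$. Together with (5), this gives $\mathcal T_i-\bar{\mathcal T}_{j_i}\to0$ in $L^2$.

Taking expectations in (12) and testing against unit vectors, we get

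$$\big\|\bar{\mathcal G}\,\big(\mathcal M+N\,\mathbb E[Y^\top\bar{\mathcal T}_jY]\big)-I\big\|\to0.$$

Now let $\varepsilon=\varepsilon_N\to0$ so slowly that all these errors are at most $e^{-1/\varepsilon}$. We write $\approx$ for equality up to an operator norm error that is $O(\varepsilon^k)$ for every $k$. Put

$$a=\varepsilon+\mathcal C_{ZZ}(P'),\qquad b=\varepsilon+\mathcal C_{XX}(P),\qquad D=\tau+\mathcal C_{XZ}(G),$$

$$a'=\varepsilon+\mathcal A_{ZZ}(S),\qquad b'=\varepsilon+\mathcal A_{XX}(S'),\qquad M=\mu+\mathcal A_{ZX}(T).$$

We have shown that

$$\bar{\mathcal T}=\begin{pmatrix}\mathrm ia&D^\top\\D&\mathrm ib\end{pmatrix}^{-1},\qquad\bar{\mathcal G}\approx\begin{pmatrix}-\mathrm ia'&M\\M^\top&-\mathrm ib'\end{pmatrix}^{-1}.$$

Multiplying out gives

$$TD+Sa=I=DT+bS',\qquad MG+a'P'\approx I\approx GM+Pb'.\tag{13}$$

Taking imaginary parts gives

$$\begin{aligned}S&=TbT^\top+SaS,&\qquad S'&=T^\top aT+S'bS',\\ P&\approx Ga'G^\top+Pb'P,&\qquad P'&\approx G^\top b'G+P'a'P'.\end{aligned}\tag{14}$$

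**Step 3: the imaginary parts are $O(\varepsilon)$.** The matrices $HH^\top$ and $H^\top H$ have the same spectrum, so

$$\langle P\rangle+\langle S\rangle\approx\langle P'\rangle+\langle S'\rangle.\tag{15}$$

Here $\langle P\rangle$ and $\langle S\rangle$ approximate the normalized traces of the first and second diagonal blocks of $\varepsilon(H^\top H+\varepsilon^2)^{-1}$. Likewise, $\langle P'\rangle$ and $\langle S'\rangle$ correspond to $\varepsilon(HH^\top+\varepsilon^2)^{-1}$. On $\mathcal E$ these two matrices are at most $\varepsilon H^{-1}H^{-\top}$ and $\varepsilon H^{-\top}H^{-1}$.

Since the traces concentrate and $\mathbb P(\mathcal E)\ge c$, Step 1 gives $\langle P\rangle\le C\varepsilon$ if $\mu>0$, and $\langle S'\rangle\le C\varepsilon$ if $\tau>0$. If both are positive, all four terms in (15) are $O(\varepsilon)$. We show that this also holds in the two unregularized cases.

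Let $w=\langle S'\mathcal C_{XX}(P)\rangle$, so that $0\le w\le C\langle P\rangle\langle S'\rangle$. Traces in (13) give

$$\frac{p-\mathrm{df}}N\approx\mu\langle G\rangle+\varepsilon\langle P\rangle+w,\qquad\frac{n-\mathrm{df}}N=\tau\langle T\rangle+\varepsilon\langle S'\rangle+w.\tag{16}$$

*Case $(\mu,\tau)=(1,0)$, $p>n$.* Here $b\preceq C\varepsilon$. By (14), $\mathcal L(b)\preceq b-\varepsilon/2$, so $\chi\le1-c$. Lemma 3.1 gives $\mathrm{df}\le\sqrt{1-c}\;p$. Since $w\le C\varepsilon\langle S'\rangle$, the second identity in (16) implies

$$(p-n)/N+\varepsilon\langle S'\rangle\ge c.$$

Subtracting the two identities gives $\langle G\rangle\ge c$, and hence $\langle GG^\top\rangle\ge c$. By (14) and (6), $C\varepsilon\ge\langle Ga'G^\top\rangle\ge c\langle S\rangle$. Then (15) bounds the other two terms.

*Case $(\mu,\tau)=(0,1)$, $p\le n$.* Here $b'\preceq C\varepsilon$. By (14), the map

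$$W\mapsto\mathcal A_{XX}\big(T^\top\mathcal C_{ZZ}(G^\top WG)\,T\big)$$

sends $b'$ below $b'-\varepsilon/2$. It is the adjoint of $\Omega\circ\mathcal C_{XX}$, so its spectral radius is $\chi$. Thus $\chi\le1-c$ and $\mathrm{df}\le\sqrt{1-c}\;n$. Since $w\le C\varepsilon\langle P\rangle$, the first identity in (16) implies

$$(n-p)/N+\varepsilon\langle P\rangle\ge c.$$

Subtracting gives $\langle T\rangle\ge c$. By (14) and (6), $C\varepsilon\ge\langle T^\top aT\rangle\ge c\langle P'\rangle$. Again (15) bounds the other two terms.

**Step 4: conclusion.** Now $a,b,a',b'$ all lie between $\varepsilon$ and $C\varepsilon$. By (14), $\|G\|_F^2\le CN$, $\|T\|\le C$ and $\mathcal L(b)\preceq b-\varepsilon/2\preceq(1-c)b$. Finally,

$$\|Sa\|\le C\varepsilon^2,\qquad\|a'P'\|_F^2\le C\varepsilon^2\|P'\|\operatorname{tr}P'\le C\varepsilon^2N.$$

So (13) gives the two approximate equations. $\square$

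## A.5 Peak and plateau

*Proof of Proposition 4.1.* Write $\operatorname{sym}M=(M+M^\top)/2$, and first take $\mu,\tau>0$. For $\kappa\in\mathbb A$ with $\operatorname{sym}\kappa\succeq0$, set

$$\tilde T=(\tau B^{-1}+\kappa)^{-1},\qquad G=(\mu+\mathcal A_{ZZ}(\tilde T))^{-1}.$$

Both have positive definite symmetric part, with $\|G\|\le1/\mu$ and $\|\tilde T\|\le C/\tau$. Brouwer's theorem gives a fixed point $\kappa=\mathcal C_{ZZ}(G)$. Then $G$ and $T=\tilde TB^{-1}$ solve (2).

Let $b=\tau\operatorname{sym}B+B(\operatorname{sym}\kappa)B^\top$. The identity $\operatorname{sym}M=M\operatorname{sym}(M^{-1})M^\top$ gives $TbT^\top=\operatorname{sym}\tilde T$ and

$$\mathcal L(b)=b-\tau\operatorname{sym}B-\mu\,\mathcal C_{XX}(GG^\top).\tag{17}$$

This proves stability when $\eta>0$. It also shows that $\chi\le1$ for all $\mu,\tau>0$. By Lemma 3.1 and traces in (2),

$$\mu\operatorname{tr}G=p-\mathrm{df}\ge p-\sqrt{np},\qquad\tau N\langle T\rangle=n-\mathrm{df}\ge n-\sqrt{np}.$$

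If $n\ge(1+c)p$, take $\tau=1$. Then $\langle T\rangle\ge c$, so $\langle\operatorname{sym}\tilde T\rangle\ge c\langle TT^\top\rangle\ge c$. By (6), $\|G\|\le C$ uniformly in $\mu$.

If $p\ge(1+c)n$, take $\mu=1$. Then $\langle G\rangle\ge c$, so $\operatorname{sym}\kappa\succeq\mathcal C_{ZZ}(GG^\top)\succeq c$. Hence $\|T\|\le C$ uniformly in $\tau\le1$.

In both cases $b$ is bounded, and (17) gives $\chi\le1-c$ uniformly. At fixed $N$, let the remaining parameter tend to zero and extract a convergent subsequence. $\square$

*Proof of Proposition 4.2.* If the risk does not diverge, Theorem 3.2 gives pairs with $\chi\le1-c$. Taking the trace of its first equation if $\mu=0$, or of its second if $\tau=0$, gives $\mathrm{df}=\min(n,p)+o(N)$. By Lemma 3.1,

$$\min(p/n,n/p)\le(1-c)\big(1-\delta/(C_0L)\big)+o(1).$$

The left side is bounded away from zero, so this contradicts the hypothesis. $\square$

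## A.6 Sharp threshold: proof of Theorem 4.1

Let $h(s)=s(1-\mathrm{df}(s)/n)$. In setting (a), $h(0)=0$ and $h(s)\ge s-C$ for $s\geq0$. The solutions of $h(s)=\eta$ therefore form a nonempty compact set, bounded uniformly in $N$.

**The stable side.** Take $T=1$, $G=G_s$, $\mu=s$ and $\tau=1-\mathrm{df}(s)/n$. These are bounded and solve (2), with $\mu\tau=\eta$ and $\chi=n^*(s)/n$.

If $\eta=0$, Lemma 3.1 shows that $s=0$ forces $p<n$, and that $s>0$ forces $\tau=0$ and $p>n$. In every case $(\mu,\tau)$ is thus a rescaling of the standard choice. Formula (3) reduces to (4).

**The divergent side.** Suppose that the risk does not diverge, and take $(G,T)$ from Theorem 3.2. Its second equation shows that $|T|\ge c$. Put $u=\mu/T$ and $\Gamma=TG$, and define the norm $\|M\|_*^2=\operatorname{tr}(\Sigma_XM\Sigma M^\top)$. Then $u$ is bounded, and

$$\|(A+u)\Gamma-I\|_F=o(\sqrt N),\qquad u\big(1-\operatorname{tr}(A\Gamma)/n\big)=\eta+o(1),\qquad\|\Gamma\|_*^2\le(1-c)n.\tag{18}$$

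In setting (b), $u=0$ and $\|\Gamma-A^{-1}\|_F=o(\sqrt N)$. Hence $n^*(0)\le(1-c+o(1))n$, a contradiction.

In setting (a) we use two inequalities. First, $A^\top\Sigma^{-1}A\preceq\Sigma_X$ gives, for every $M$,

$$\|\Sigma^{-1/2}AM\Sigma^{1/2}\|_F\le\|M\|_*.\tag{19}$$

Second, let $A'$ be real with eigenvalues $\lambda_k$ in the right half-plane. If $t<0$ and $Y=A'(A'+t)^{-1}$ exists, Schur's inequality gives

$$\operatorname{tr}Y=\sum_k\frac{|\lambda_k|^2+t\operatorname{Re}\lambda_k}{|\lambda_k+t|^2}\le\sum_k\Big|\frac{\lambda_k}{\lambda_k+t}\Big|^2\le\|\Sigma^{-1/2}Y\Sigma^{1/2}\|_F^2.\tag{20}$$

Pass to a subsequence on which $u$ converges.

*Case $\lim u\ge0$.* The resolvent $G_t$ is bounded on a fixed neighborhood of $u$, so $n^*(t)/n$ is uniformly Lipschitz there. By (18), $h(u)=\eta+o(1)$ and $n^*(u)\le(1-c+o(1))n$. By (19),

$$h'(t)=1-\operatorname{tr}\big((AG_t)^2\big)/n\ge1-n^*(t)/n.$$

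So $h(t)=\eta$ has a solution $t=u+o(1)$ with $n^*(t)\le(1-c/2)n$. If $t<0$, then $\eta\ge0$ forces $\mathrm{df}(t)\ge n$, whereas (19) and (20) give $\mathrm{df}(t)\le n^*(t)<n$. Hence $t\ge0$. This contradicts the minimality of $n^*(s)$ and $\liminf n^*(s)/n\ge1$.

*Case $\lim u<0$.* Now (18) gives $\operatorname{tr}(A\Gamma)\ge n-o(N)$. We replace $\Gamma$ by an exact inverse in order to apply (20).

Let $M=A+u$, and pass to a subsequence on which its singular value distribution converges to a measure $\pi$. For fixed $\zeta>0$, form $M_\zeta$ by raising the singular values below $\zeta$ to $\zeta$. Let $k$ be their number, and let $\Pi'$ and $\Pi$ project onto their left and right singular vectors. In Frobenius norm, (18) gives

$$(I-\Pi)(\Gamma-M_\zeta^{-1})=(I-\Pi)M_\zeta^{-1}(M\Gamma-I)=o(\sqrt N),\qquad\Pi'=\Pi'M\Gamma+o(\sqrt N).$$

The second relation gives $k\le C\zeta^2N+o(N)$, so $\pi(\{0\})=0$. The first then gives $\int y^{-2}d\pi(y)<\infty$ and $\|M_\zeta^{-1}\|_F^2\le CN$, with $C$ independent of $\zeta$. In particular $\pi([0,\zeta])=o(\zeta^2)$.

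Write $\omega$ for quantities that vanish when $N\to\infty$ and then $\zeta\to0$. We have

$$\|\Gamma-M_\zeta^{-1}\|_1\le C\sqrt{kN}+o(N)=\omega\zeta N.$$

As $\|M_\zeta^{-1}\|\le1/\zeta$, it follows that

$$\operatorname{tr}(AM_\zeta^{-1})\ge(1-\omega)n,\qquad\|M_\zeta^{-1}\|_*^2=\operatorname{tr}(\Sigma_X\Gamma\Sigma M_\zeta^{-\top})+\omega N.$$

By the Cauchy-Schwarz inequality and (18), $\|M_\zeta^{-1}\|_*^2\le(1-c+\omega)n$.

The matrix $A'=M_\zeta-u$ is within $\zeta$ of $A$, so for small $\zeta$ its eigenvalues lie in the right half-plane. Apply (20) with $t=u$, replace the factor $A'$ by $A$ at a cost of $O(\zeta N)$, and use (19). This gives $1-\omega\le1-c+\omega$, a contradiction. $\square$
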